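# Bounding the Hidden Molecular Contributions to Spike Train Variability in Hodgkin–Huxley-Type Channels at Any Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic shielding rests on the idea that transitions far from the conducting state of an ion channel contribute little to observable fluctuations. Under current clamp, Pu and Thomas identified the contribution of each transition to timing variance at weak noise, and compared the contributions numerically. Here we prove a priori bounds on these contributions for the exact Markov model, with any finite number of channels, in a single cell or a network. We assume that each channel consists of families of identical two-state subunits, with bounded rates and no positive cooperativity, and that feedback depends only on which families are fully open. The initial state and the input are held fixed.

Call a transition *terminal* if it completes or breaks a fully open family. For every square-integrable statistic of the voltage, the terminal transitions carry more than 46% of the variance, whatever the number of subunits. For the Hodgkin–Huxley graphs they carry more than 61%. No rate-independent bound can exceed 50% and 62.5%, respectively. For every finite-time event of the voltage, however rare, the terminal transitions carry at least $1/n$ of its negative log-probability, where $n$ is the largest family size. This constant is optimal. No set that omits a terminal transition has a positive rate-independent share of the variance.

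The proof reduces the closed-loop problem, without loss in the constants, to the first latency of one clamped molecule. As consequences, we bound from below the variance and the noise entropy that survive when all non-terminal noise sources are frozen. We also bound the error of shielded simulation in the linear noise approximation.

## 1 Introduction

A nerve cell given the same input twice does not produce the same spike train twice. Random gating of ion channels is one cause of this variability [20], and it limits the precision of the neural code [14]. Most gating events are electrically silent, because they carry a channel from one closed state to another. A silent event can still change the time at which the channel next opens, and hence the timing of later spikes.

Schmandt and Galán [11] proposed to ignore the fluctuations of the silent transitions, an approximation they named *stochastic shielding*. Schmidt and Thomas [13] assigned to each edge of the channel state graph an *importance*, namely its contribution to the stationary variance under voltage clamp. Schmidt, Galán and Thomas [12] then showed that a separation of time scales can make hidden edges more important than observable ones. Shielding is therefore not a property of all Markov chains.

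Pu and Thomas [9, 10] carried the analysis to current clamp. For a tonically firing Langevin model they expressed the leading term of the inter-phase interval variance as a sum over edges, with coefficients

$$\sigma^2_{\phi,k}\ \propto\ \int_0^{T_0}\alpha_k(v(t))\,q_{i(k)}(t)\,\big(\zeta_k^\intercal \mathbf Z(t)\big)^2\,dt .$$

Here $\alpha_kq_{i(k)}$ is the flux along edge $k$, $\zeta_k$ is its stoichiometry vector, and $\mathbf Z$ is the phase response curve of a limit cycle of period $T_0$. In their simulations a few edges near the conducting states dominated the interspike interval (ISI) variance. This remained so at noise levels where the expansion fails and the cell skips spikes. The formula does not say why those edges dominate, or whether they would do so for another stimulus, statistic or cell.

In this paper we show that a quantitative form of shielding follows from subunit structure alone. The variance of any statistic $F$ splits exactly into edge contributions $R_k(F)$, at any channel number. For the Hodgkin–Huxley (HH) potassium channel, with edges numbered as in [10], we prove that

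$$R_1+R_2+R_3+R_4+R_5+R_6\ \le\ 0.631\,R_7 .$$

Thus the opening edge alone outweighs all six hidden edges together. The inequality holds for every square-integrable statistic of the voltage, every bounded choice of rate functions and every input. It requires no limit cycle, no stationarity and no small parameter, and it would be false with a constant below $0.6$.

The general result, Theorem 1, covers families of any size without positive cooperativity, under feedback that depends only on which families are open. It has a variance form and an entropy form, and the two behave differently. The $\ell$ layers of edges nearest the open state carry all but $O(1/\ell)$ of the variance, uniformly in the number $n$ of subunits. For the entropy of a rare event, their guaranteed share is exactly $\ell/n$. To our knowledge, no a priori bound on the share of the hidden edges was previously available under current clamp, even at weak noise.

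The main obstacle is the feedback loop between voltage and channel state. Lemma 1 removes it for arbitrary kinetic schemes: the worst case over all closed-loop systems equals the worst case for one molecule under a prescribed clamp protocol. Lemma 2 then treats that molecule by means of explicit storage functions.

The paper is organized as follows. In §2 we define the model and the edge importances. In §3 we state the assumptions and prove the shielding theorem. In §4 we apply it to the HH model and to shielded simulations, and we show how far it is sharp. In §5 we discuss related work and limitations.

## 2 Definitions, Notation and Terminology

### 2.1 Channel noise with feedback

The system consists of finitely many *units*, each moving on its own finite directed graph. Edge $k$ leads from $i(k)$ to $j(k)$, and edges of different units have different labels. The *history* $\eta_t$ lists the times and labels of the edges that have fired in $(0,t]$. The per capita rate $\alpha_k(t)$ is a measurable function of $t$ and $\eta_{t-}$. The intensity of edge $k$ is

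$$\lambda_k(t)=\alpha_k(t)\,\mathbf 1\{\text{its unit is at } i(k)\text{ just before }t\}.$$

We construct the process from independent unit-rate Poisson random measures $\Pi_k$ on $(0,\infty)^2$. Edge $k$ fires at each atom $(t,z)$ of $\Pi_k$ with $z\le\lambda_k(t)$. We call $\Pi_k$ the *noise source* of the edge, and write $\mathcal N_k(t)$ for the number of its firings. For such representations of neuron models, see [1].

### 2.2 Subunit families and terminal edges

A *family* of $n$ subunits is a unit whose state $y\in\{0,\dots,n\}$ is the number of closed subunits. Its transitions are

$$y\to y-1\ \text{ at rate } d_y=y\,a_y(t),\qquad y\to y+1\ \text{ at rate } e_y=(n-y)\,b_y(t).$$

The subunits are *independent* if $a_y$ and $b_y$ do not depend on $y$. The family is *open* when $y=0$. Its $\ell$th *layer* consists of the *opening edge* $\ell\to\ell-1$ and the reverse edge. The edges of the first layer are *terminal*.

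A *channel* is a finite collection of families, and it conducts when all of them are open. The HH potassium channel is one family of four independent subunits. The HH sodium channel is a family of three $m$ subunits together with a family of one $h$ subunit. An edge of the usual channel state graph is a family edge together with a specified state of the other families. We call it terminal if the family edge is terminal.

The *record* is the process that lists which families are open. A statistic is *observable* if it is a measurable function of the record. In a conductance-based model,

$$C\frac{dV}{dt}=I_{\rm app}(t)-g_{\rm L}(V-V_{\rm L})-\sum_{\text{channels }c}g_c\,\mathbf 1\{c\text{ conducts}\}\,(V-V_c), \tag{1}$$

so $V(t)$ is determined by the record up to time $t$. Hence spike counts, spike times and ISIs are observable, for any detection threshold. The same is true with several compartments, with calcium dynamics, or in a network with deterministic synapses.

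### 2.3 Edge importance at finite noise

We treat variance and entropy together. Let $\Psi(x)=x^2$ or $\Psi(x)=x\log x$, and put $h(x,x')=\Psi(x')-\Psi(x)-\Psi'(x)(x'-x)$. In the two cases,

$$h(x,x')=(x'-x)^2\qquad\text{and}\qquad h(x,x')=x'\log\frac{x'}{x}-x'+x .$$

Both functions are nonnegative and jointly convex.

A function $F$ of the history is *regular* if it is bounded and depends only on $\eta_T$ for some finite $T$. In the entropy case we also require it to be bounded below by a positive constant. Suppose that the rates are bounded on $[0,T]$. Let $U(t,\eta)$ be the mean of $F$ when the system is restarted at time $t$ with history $\eta$. Write $\eta\oplus(t,k)$ for $\eta$ with one firing appended. Conditioning on the next firing shows that $U$ is Lipschitz in $t$ and that, for almost every $t$,

$$\partial_tU+\sum_k\lambda_kD_k=0,\qquad D_k=U\big(t,\eta\oplus(t,k)\big)-U(t,\eta). \tag{2}$$

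Thus the conditional mean $M_t=U(t,\eta_t)$ satisfies

$$M_t=\mathbb EF+\sum_k\int_0^tD_k(s)\,\big(d\mathcal N_k(s)-\lambda_k(s)\,ds\big), \tag{3}$$

where $D_k(s)$ is evaluated at $\eta_{s-}$.

**Definition 1.** The *importance* of edge $k$ for a regular statistic $F$ is

$$\mathbb E\int_0^T\lambda_k(t)\,h\big(M_{t-},\,M_{t-}+D_k(t)\big)\,dt. \tag{4}$$

We denote it by $R_k(F)$ in the variance case and by $S_k(F)$ in the entropy case.

For an edge of the channel state graph, we insert in (4) the indicator of the state of the other families. The importance of a family edge is then the sum over its parallel copies.

By (3), $d\Psi(M_t)=\Psi'(M_{t-})\,dM_t+\sum_kh(M_{t-},M_{t-}+D_k)\,d\mathcal N_k$. Taking expectations gives

$$\operatorname{Var}F=\sum_kR_k(F),\qquad \operatorname{Ent}F:=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF=\sum_kS_k(F). \tag{5}$$

These identities are classical martingale calculus [2, 22].

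The map $F\mapsto D_k$ is linear, so $\sqrt{R_k}$ is a seminorm bounded by the standard deviation. Therefore $R_k$ extends continuously to all square-integrable statistics. For bounded $F\ge0$ with a finite time horizon, set $S_k(F)=\lim_{\delta\downarrow0}S_k(F+\delta)$. The limit is monotone and is again given by (4), with $h(0,0)=0$. Both extensions preserve (5).

**Remark 1.** Let $F=\mathbf 1_A$ with $\mathbb P(A)>0$. Conditioning on $A$ multiplies the rate of edge $k$ by $(M+D_k)/M$. The number $S_k(F)/\mathbb P(A)$ is the relative entropy cost of that change, and these costs sum to $-\log\mathbb P(A)$. In this sense $S_k$ measures how much of a rare event, such as a skipped spike, is due to edge $k$.

## 3 Shielding of the Hidden Transitions

### 3.1 Assumptions

We consider a finite system of channels as in §2.2, and assume the following.

- **A1.** The initial state and all inputs are fixed. On each finite time interval the rates are bounded, uniformly over histories.
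- **A2.** The rates at time $t$ depend on the history only through the record before time $t$.
- **A3.** There is no positive cooperativity. In each family, at all times,
$$a_1\le a_2\le\dots\le a_n,\qquad b_1\ge b_2\ge\dots\ge b_{n-1}.$$

Assumption A3 says that a subunit opens no faster, and closes no more slowly, when more of its partners are open. Independent subunits satisfy it with equality. The HH model satisfies A1–A3 for bounded $I_{\rm app}$, because (1) keeps the voltage bounded.

**Remark 2.** Random initial states and random inputs, independent of the noise sources, are handled by conditioning. The results then concern the mean conditional variance, that is, the trial-to-trial variability generated by the channels.

### 3.2 Shielding Theorem

For a given family, let $R_\ell^+$ be the importance of the opening edge $\ell\to\ell-1$. Let $R_{>\ell}$ be the total importance of layers $\ell+1,\dots,n$. Define $S_\ell^+$ and $S_{>\ell}$ in the same way, and put

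$$s_\ell=\sqrt{\frac{\ell+1}{\ell+3}},\qquad K_{n,\ell}=\frac{\ell}{(\ell+2)\left[1-\left(1-\frac1{n-\ell}\right)s_\ell\right]} .$$

**Theorem 1 (Shielding Theorem).** *Assume A1–A3. Fix a family of $n$ subunits, and let $1\le\ell\le n-1$. Every square-integrable observable statistic satisfies*

$$R_{>\ell}(F)\le K_{n,\ell}\,R^+_\ell(F). \tag{6}$$

*Every bounded nonnegative observable statistic with a finite time horizon satisfies*

$$S_{>\ell}(F)\le (n-\ell)\,S^+_\ell(F). \tag{7}$$

**Remark 3.** The constants do not depend on the rates, the number of channels, the input, the time horizon or the statistic. The constant $K_{n,1}$ increases with $n$ from $1/3$ to the finite limit $(2+\sqrt2)/3$.

The proof uses two lemmas. The first concerns a *tagged* unit with an arbitrary graph. Divide its edges into a set $B$ of *visible* edges and a set of *hidden* edges. The *reduced history* is the history with the hidden firings of the tagged unit deleted. Fix a set $\mathcal A$ of admissible rate vectors for this unit.

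**Definition 2.** In a *clamp experiment*, the tagged unit runs alone on a finite time interval, from any initial state. Its rates follow a deterministic, bounded, measurable protocol with values in $\mathcal A$. The statistic equals $f_k(\tau)$ if the first visible firing occurs at time $\tau$ on edge $k$. It equals a constant $f_*$ if there is no visible firing.

**Lemma 1 (Reduction to one molecule).** *Let $\omega_k\ge0$ for $k\in B$. Suppose that*

$$\sum_{k\ \rm hidden}R_k\le\sum_{k\in B}\omega_kR_k \tag{8}$$

*for every regular statistic of every clamp experiment. Consider any system of units satisfying A1 in which all rates depend only on the reduced history, and the tagged unit has rates in $\mathcal A$. Then (8) holds for every regular function $F$ of the reduced history. The same statement is true with $S_k$ in place of $R_k$.*

Clamp experiments are themselves systems of this kind, so the reduction loses nothing.

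*Proof.* Split the time integral in (4) at the visible firings of the tagged unit. It suffices to prove (8) for the part between two consecutive visible firings, conditionally on the history at the first of them. After restarting the system, we may take this part to be $[0,\tau\wedge T]$, where $\tau$ is the first visible firing. Below, $y$ ranges over the states reachable from the initial state by hidden edges.

Run the other units from their own noise sources as if the tagged unit never fired a visible edge. Call the resulting reduced history $\eta^\circ_t$, and let $\mathcal E_t$ be the filtration of those noise sources. The true reduced history agrees with $\eta^\circ$ before $\tau$. From now on, evaluate the rates $\alpha_k(t)$ of the tagged unit along $\eta^\circ$.

The noise sources of the tagged unit are independent of $\mathcal E_T$. Given $\mathcal E_T$, its state $X_t$ therefore evolves up to time $\tau$ as in a clamp experiment with protocol $\alpha$. In particular,

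$$p_t(y)=\mathbb P(X_t=y,\ \tau>t\mid\mathcal E_T)$$

is $\mathcal E_t$-measurable.

Let $U(t,\eta,y)$ be the mean of $F$ after a restart with reduced history $\eta$ and tagged state $y$. Set

$$u_t(y)=U(t,\eta^\circ_t,y),\qquad f_k(t)=U\big(t,\eta^\circ_{t-}\oplus(t,k),j(k)\big)\quad(k\in B).$$

The contributions of $[0,\tau\wedge T]$ to (4) are

$$\begin{aligned}&\mathbb E\int_0^Tp_t(i(k))\,\alpha_k(t)\,h\big(u_t(i(k)),u_t(j(k))\big)\,dt&&(k\text{ hidden}),\\ &\mathbb E\int_0^Tp_t(i(k))\,\alpha_k(t)\,h\big(u_t(i(k)),f_k(t)\big)\,dt&&(k\in B).\end{aligned}\tag{9}$$

Let $L_t$ be the generator formed from the hidden edges. The rates of the other units do not depend on $y$. Hence (2) and Dynkin's formula for $\eta^\circ$ show that

$$u_t(y)+\int_0^t\Big[(L_su_s)(y)+\sum_{k\in B:\,i(k)=y}\alpha_k(s)\big(f_k(s)-u_s(y)\big)\Big]ds \tag{10}$$

is an $\mathcal E_t$-martingale. The terminal value $u_T(y)=F(\eta^\circ_T)$ does not depend on $y$.

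We now build, for each realization of $\eta^\circ$, a clamp experiment whose visible edges have the right importance on average. Write $f_k=\rho_k\,u(i(k))+\gamma_k$, where

$$(\rho_k,\gamma_k)=\begin{cases}\big(1,\ f_k-u(i(k))\big)&\text{in the variance case},\\ \big(f_k/u(i(k)),\ 0\big)&\text{in the entropy case}.\end{cases}$$

These coefficients are bounded and adapted. The bracket in (10) is the $y$th component of $C_su_s+\psi_s$, where

$$C_s=L_s+\operatorname{diag}_y\Big(\sum_{k\in B:\,i(k)=y}\alpha_k(\rho_k-1)\Big),\qquad \psi_s(y)=\sum_{k\in B:\,i(k)=y}\alpha_k\gamma_k .$$

For each realization, solve the ordinary differential equation

$$-\frac{d\hat u_t}{dt}=C_t\hat u_t+\psi_t,\qquad \hat u_T=u_T,$$

and put $\hat f_k=\rho_k\,\hat u(i(k))+\gamma_k$. This equation is the backward equation of the clamp experiment with protocol $\alpha$, payoffs $\hat f_k$, and $f_*=u_T$. So $\hat u$ is the conditional mean for that experiment.

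Its statistic is bounded. In the entropy case it is also bounded away from zero, because $\psi=0$ and $C$ is bounded with nonnegative off-diagonal entries. The hypothesis therefore gives (8), realization by realization, for the integrals in (9) with $(\hat u,\hat f)$ in place of $(u,f)$.

It remains to average. Let $\Phi(t,s)$ solve $\partial_s\Phi=\Phi C_s$ with $\Phi(t,t)=I$. As a function of $s$ it is adapted, bounded and Lipschitz. By (10) and the product rule,

$$\Phi(t,s)u_s+\int_t^s\Phi(t,r)\psi_r\,dr,\qquad t\le s\le T,$$

is a martingale. It starts at $u_t$ and ends at $\hat u_t$, so

$$u_t=\mathbb E[\hat u_t\mid\mathcal E_t]. \tag{11}$$

For a hidden edge, (11) and the joint convexity of $h$ give

$$h\big(u_t(i(k)),u_t(j(k))\big)\le\mathbb E\big[h\big(\hat u_t(i(k)),\hat u_t(j(k))\big)\,\big|\,\mathcal E_t\big].$$

For a visible edge, $h(\hat u_t(i(k)),\hat f_k(t))$ equals $\gamma_k^2$ in the variance case and $\hat u_t(i(k))\,h(1,\rho_k)$ in the entropy case. In both cases its conditional mean is exactly $h(u_t(i(k)),f_k(t))$. Since $p_t$ and $\alpha_k(t)$ are $\mathcal E_t$-measurable, taking expectations proves (8) for the quantities (9). ∎

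The second lemma is a pointwise calculation for one family. Let $K=K_{n,\ell}$ in the variance case and $K=n-\ell$ in the entropy case. Terms multiplied by $e_n=0$ are omitted throughout.

**Lemma 2 (Storage functions).** *Let the rates satisfy A3. Let $u_{\ell-1},\dots,u_n$ be functions of time, positive in the entropy case, with $u_\ell,\dots,u_n$ absolutely continuous and*

$$-\dot u_y=d_y(u_{y-1}-u_y)+e_y(u_{y+1}-u_y),\qquad \ell\le y\le n. \tag{12}$$

*For $\ell\le y\le n-1$ there are smooth functions $A_y=A_y(u_y,u_{y+1})\ge0$, vanishing when $u_y=u_{y+1}$, with the following property. Put $A_{\ell-1}=A_n=0$ and*

$$\mathcal D_y=\dot A_y+d_y(A_{y-1}-A_y)+e_y(A_{y+1}-A_y).$$

*Then, almost everywhere,*

$$\begin{aligned}\mathcal D_y&\ge e_y\,h(u_y,u_{y+1})+d_y\,h(u_y,u_{y-1})\qquad(\ell<y\le n),\\ \mathcal D_\ell&\ge e_\ell\,h(u_\ell,u_{\ell+1})-K\,d_\ell\,h(u_\ell,u_{\ell-1}).\end{aligned}\tag{13}$$

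*Proof.* Write $m=n-y$ and $w_y=u_y-u_{y+1}$, so that $\dot u_y=-d_yw_{y-1}+e_yw_y$. We split $\mathcal D_y$ into *opening terms*, which contain a rate $d$, and *closing terms*, which contain a rate $e$.

*Variance.* Appendix A constructs numbers $c_\ell,\dots,c_{n-1}\ge1$ such that $\ell c_\ell/(\ell+2)=K_{n,\ell}$ and, for $\ell\le y\le n-2$,

$$c_{y+1}=\frac{y+3}{y+1}\,(c_y-1),\qquad (c_y-1)\,c_{y+1}\ge\Big(1-\frac1m\Big)^2c_y^2. \tag{14}$$

Take $A_y=c_yw_y^2$. For $\ell\le y\le n-1$ we have

$$\dot w_y=-d_yw_{y-1}+(d_{y+1}+e_y)w_y-e_{y+1}w_{y+1}.$$

For $y\le n-2$, the closing terms equal

$$e_yw_y^2+e_y\big[(c_y-1)w_y^2+c_{y+1}w_{y+1}^2\big]-2c_ye_{y+1}w_yw_{y+1}.$$

By A3, $e_{y+1}\le(1-1/m)e_y$. The inequality in (14) then shows that these terms are at least $e_yw_y^2$. For $y=n-1$ the closing terms equal $e_yc_yw_y^2\ge e_yw_y^2$.

By A3 again, $2d_{y+1}-d_y\ge(y+2)a_y$. Completing the square in $w_y$, the opening terms satisfy

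$$d_yA_{y-1}+c_y\big[(2d_{y+1}-d_y)w_y^2-2d_yw_{y-1}w_y\big]\ \ge\ d_yA_{y-1}-\frac{y\,c_y}{y+2}\,d_yw_{y-1}^2 .$$

For $y>\ell$ the right side is $d_yw_{y-1}^2$, by the recursion in (14). For $y=\ell$ it is $-K_{n,\ell}\,d_\ell w_{\ell-1}^2$. Finally, $\mathcal D_n=d_nc_{n-1}w_{n-1}^2\ge d_nw_{n-1}^2$. This proves (13).

*Entropy.* Put $r_y=u_y/u_{y+1}$ and $\Gamma_y=h(u_{y+1},u_y)$, and take $A_y=(n-y)\Gamma_y$. For $\ell\le y\le n-1$,

$$\dot\Gamma_y=(\log r_y)\,\dot u_y+(1-r_y)\,\dot u_{y+1}.$$

Let $h_y^+=h(u_y,u_{y+1})$, and note that $\Gamma_y+h_y^+=w_y\log r_y$. The closing terms therefore equal

$$e_yh_y^++m(m-1)\big[b_y(h_y^++\Gamma_{y+1})-b_{y+1}(r_y-1)w_{y+1}\big],$$

where the second term is absent if $m=1$. Since $b_y\ge b_{y+1}$, the bracket is at least $b_{y+1}$ times

$$h_y^++\Gamma_{y+1}-(r_y-1)w_{y+1}=u_{y+1}\Big(\frac{r_y}{r_{y+1}}-1-\log\frac{r_y}{r_{y+1}}\Big)\ge0 .$$

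So the closing terms are at least $e_yh_y^+$.

For $y>\ell$, the opening terms equal

$$d_y\Gamma_{y-1}+m\,d_y\big[\Gamma_{y-1}-\Gamma_y-w_{y-1}\log r_y+(r_y-1)w_y\big]+m\,(d_{y+1}-d_y)(r_y-1)w_y .$$

The bracket equals $h(r_yu_y,u_{y-1})\ge0$. The last term is nonnegative, because $d_{y+1}\ge d_y$ and $r_y-1$ has the sign of $w_y$. So the opening terms are at least $d_y\Gamma_{y-1}=d_yh(u_y,u_{y-1})$.

For $y=\ell$, the convention $A_{\ell-1}=0$ subtracts $(n-\ell+1)d_\ell\Gamma_{\ell-1}$ from this expression. That leaves the lower bound $-(n-\ell)d_\ell\Gamma_{\ell-1}$. Finally, $\mathcal D_n=d_n\Gamma_{n-1}$. This proves (13). ∎

### 3.3 Proof of Theorem 1

Tag the given family. Let $B$ consist of its first $\ell$ layers, and let $\mathcal A$ be the set of rate vectors satisfying A3. The proof has three steps.

1. *Clamp experiments.* If the initial state is below $\ell$, no hidden edge fires before the first visible firing, and there is nothing to prove. Otherwise the first visible firing can occur only on the edge $\ell\to\ell-1$. Let $u_{\ell-1}(t)$ be the payoff for that firing at time $t$. For $y\ge\ell$, let $u_y(t)$ be the conditional mean of the statistic given state $y$ and no visible firing so far. Then (12) holds, with $u_y(T)=f_*$ for all $y\ge\ell$.

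   Let $p_y(t)=\mathbb P(X_t=y,\ \tau>t)$ and $Q=\sum_{y\ge\ell}p_yA_y$. The forward equation gives $\dot Q=\sum_yp_y\mathcal D_y$. Moreover, $Q(0)\ge0$ and $Q(T)=0$. Integrating (13) against $p_y$ yields
   $$0\ \ge\ Q(T)-Q(0)\ \ge\ R_{>\ell}-K_{n,\ell}R_\ell^+$$
   in the variance case. In the entropy case it yields $0\ge S_{>\ell}-(n-\ell)S_\ell^+$.

2. *Closed loop.* The reduced history determines the record. By A2, all rates and all observable statistics are functions of it. Apply Lemma 1 with $\omega_k=K$ on the edge $\ell\to\ell-1$ and $\omega_k=0$ on the other visible edges. This gives (6) and (7) for regular observable statistics.

3. *Approximation.* Let $F$ be observable and square-integrable. Truncate $F$, and condition it on the record up to time $T$. This produces regular observable statistics that converge to $F$ in $L^2$, so (6) passes to the limit. For (7), apply step 2 to $F+\delta$ and let $\delta\downarrow0$. ∎

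Let $B_\ell$ be the set of all edges in the first $\ell$ layers of all families. Thus $B_1$ is the set of terminal edges. Put $\kappa_1=1$, and $\kappa_n=1/(1+K_{n,1})$ for $n\ge2$.

**Corollary 1.** *Assume A1–A3, let $n$ be the largest family size, and let $1\le\ell\le n$. For the statistics specified in Theorem 1,*

$$\sum_{k\in B_1}R_k\ge\kappa_n\operatorname{Var}F,\qquad \sum_{k\in B_\ell}R_k\ge\frac{2\ell}{2\ell+3}\operatorname{Var}F,\qquad \sum_{k\in B_\ell}S_k\ge\frac{\ell}{n}\operatorname{Ent}F .$$

*Here $\kappa_2=3/4$, $\kappa_3>0.659$, $\kappa_4>0.613$, and $\kappa_n>3/(5+\sqrt2)>0.467$ for every $n$.*

*Proof.* Consider a family of size $n'\le n$, and let $R_{>0}$ be its total importance. For $\ell<n'$ we have $R_\ell^+\le R_{>\ell-1}-R_{>\ell}$, so (6) gives

$$R_{>\ell}\le\frac{K_{n',\ell}}{1+K_{n',\ell}}\,R_{>\ell-1}.$$

For $\ell\ge n'$ the left side is zero. The case $\ell=1$, with $K_{n',1}\le K_{n,1}$, gives the first bound for this family. Next,

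$$K_{n',\ell}<\frac{\ell}{(\ell+2)(1-s_\ell)}=\ell\,\frac{\ell+3+\sqrt{(\ell+1)(\ell+3)}}{2(\ell+2)}<\ell+\frac12 . \tag{15}$$

Hence $R_{>\ell}\le R_{>0}\prod_{i=1}^\ell\frac{2i+1}{2i+3}=\frac3{2\ell+3}R_{>0}$. In the same way, (7) gives $S_{>\ell}\le\frac{n-\ell}{n}S_{>0}$. Now sum over the families and use (5). ∎

## 4 Consequences and Sharpness

### 4.1 The Hodgkin–Huxley model

We number the edges as in [10, Fig. 2], and sum importances over all channels of a type.

For potassium, edges 1, 3, 5, 7 lead successively from the fully closed state to the conducting state. Edges 2, 4, 6, 8 are their reverses. Theorem 1 gives

$$\sum_{k=1}^6R_k\le0.631\,R_7,\qquad\sum_{k=1}^4R_k\le0.817\,R_5,\qquad R_1+R_2\le0.6\,R_3 .$$

Each opening edge therefore outweighs everything behind it. In particular, $R_7\ge R_5\ge R_3\ge R_1$. This agrees with the decay of importance away from the conducting state that was observed numerically in [9].

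For sodium, the activation edges form three layers. From the outermost inward they are $\{3,4,15,16\}$, $\{7,8,17,18\}$ and $\{11,12,19,20\}$, and odd labels denote opening edges. We obtain

$$\sum_{k\in\{3,4,7,8,15,16,17,18\}}R_k\le0.516\,(R_{11}+R_{19}),\qquad\sum_{k\in\{3,4,15,16\}}R_k\le\tfrac12\,(R_7+R_{17}).$$

The terminal edges are potassium edges 7 and 8, sodium edges 11, 12, 19 and 20, and the eight edges of the $h$ gate. These 14 of the 28 edges represent 6 of the 16 family transitions. They carry more than 61% of the variance of any square-integrable ISI. They also carry at least a quarter of the cost, in the sense of Remark 1, of any finite-time spiking event.

### 4.2 Freezing the hidden noise

The importances have a direct meaning for simulations at finite noise. Draw the noise sources of the non-terminal edges once, and reuse them on every trial. Only the terminal sources are redrawn. Let $\mathcal G$ be the $\sigma$-algebra generated by the frozen sources.

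**Corollary 2.** *Assume A1–A3, and let $n$ be the largest family size. Every square-integrable observable $F$ satisfies*

$$\mathbb E\operatorname{Var}(F\mid\mathcal G)\ge\kappa_n\operatorname{Var}F .$$

*Let $W$ be an observable with finitely many values and a finite time horizon, such as a binned spike train. Its Shannon entropy satisfies*

$$H(W\mid\mathcal G)\ge H(W)/n .$$

The quantity $H(W)$ is the noise entropy of [18] for the given input and initial state. In the HH model, at least a quarter of it survives the freezing.

*Proof.* Let $F$ be regular, and put $\Delta_k(t,z)=D_k(t)\mathbf 1\{z\le\lambda_k(t)\}$. Then (3) writes $M$ as a sum of integrals of $\Delta_k$ against the compensated measures $\Pi_k$.

Integrate out the terminal sources. The integrals against those sources vanish. In the other integrals, $\Delta_k$ is replaced by $\bar\Delta_k=\mathbb E[\Delta_k\mid\mathcal G]$. Both facts follow from independence for elementary predictable integrands, and in general from the $L^2$ isometry.

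Thus $G_t=\mathbb E[M_t\mid\mathcal G]$ is a martingale with jumps $\bar\Delta_k$, ending at $G=\mathbb E[F\mid\mathcal G]$. The calculation leading to (5), followed by Jensen's inequality, gives

$$\begin{aligned}\mathbb E\Psi(G)-\Psi(\mathbb EG)&=\sum_{k\notin B_1}\mathbb E\iint h(G_{t-},G_{t-}+\bar\Delta_k)\,dz\,dt\\&\le\sum_{k\notin B_1}\mathbb E\iint h(M_{t-},M_{t-}+\Delta_k)\,dz\,dt .\end{aligned}$$

The right side is the total importance of the non-terminal edges. By Corollary 1,

$$\operatorname{Var}G\le(1-\kappa_n)\operatorname{Var}F,\qquad \operatorname{Ent}G\le(1-1/n)\operatorname{Ent}F .$$

The approximations in step 3 of §3.3 preserve these inequalities. The first, with the law of total variance, proves the first claim. Sum the second over the statistics $F=\mathbf 1\{W=w\}$. This gives $H(W)-H(W\mid\mathcal G)\le(1-1/n)H(W)$. ∎

### 4.3 Shielded simulation at weak noise

Consider a deterministic model with finitely many channel types,

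$$\dot v=f(t,v,o),\qquad \dot q^{\,\iota}=\mathsf A_\iota(v)\,q^{\iota}.$$

Here $v\in\mathbb R^d$ collects the voltages and other continuous variables. The vector $q^\iota$ gives the state occupancies for channel type $\iota$, the matrix $\mathsf A_\iota$ is its rate matrix, and $o$ lists the conducting fractions. Suppose that the channels are as in §2.2, that $f$ and the rates are $C^1$, and that A3 holds at every $v$.

The linear noise approximation about a solution on $[0,T]$ is

$$d\xi=\mathcal J(t)\xi\,dt+\sum_k\zeta_k\sqrt{\alpha_kq_{i(k)}/N_k}\;dW_k,\qquad\xi(0)=0. \tag{16}$$

In (16), $\mathcal J$ is the Jacobian and $k$ runs over the edges of the channel state graphs. The vector $\zeta_k$ is the stoichiometry vector, and $N_k$ is the number of channels of the type to which $k$ belongs.

A *linear statistic* has the form $\Lambda=\int_{[0,T]}\xi_v\cdot d\nu$, for a finite vector measure $\nu$. The first-order shift of a transversal threshold crossing is an example, and so is the first-order change in an ISI. Its variance is $\sum_k\sigma_k^2$, where

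$$\sigma_k^2=\frac1{N_k}\int_0^T\alpha_k\,q_{i(k)}\,(\zeta_k^\intercal z)^2\,dt \tag{17}$$

and $z$ solves the adjoint equation with source $\nu$. Let $\tilde\Lambda$ be the same statistic for the shielded equation, in which the non-terminal $dW_k$ are deleted from (16).

**Corollary 3.** *Under these assumptions the numbers $\sigma_k^2$, summed over parallel edges, satisfy (6). If $n$ is the largest family size, then*

$$\kappa_n\operatorname{Var}\Lambda\le\operatorname{Var}\tilde\Lambda\le\operatorname{Var}\Lambda,\qquad\mathbb E(\Lambda-\tilde\Lambda)^2\le(1-\kappa_n)\operatorname{Var}\Lambda .$$

*If the model is autonomous and has a linearly stable limit cycle, the inter-phase interval coefficients $\sigma^2_{\phi,k}$ of §1 also satisfy (6).*

*Proof.* Fix a channel type. The components of $z$ indexed by its states $x$ satisfy

$$-\dot z_x=\sum_{k:\,i(k)=x}\alpha_k\,(z_{j(k)}-z_x)+\chi(t)\,\mathbf 1\{x\text{ conducts}\},\qquad z_x(T)=0, \tag{18}$$

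where $\chi=z_v\cdot\partial f/\partial o_\iota$ is bounded.

Drive one channel $X_t$ with the deterministic $v(t)$, and draw its initial state from $q^\iota(0)$. Consider the observable

$$F=\int_0^T\chi(t)\,\mathbf 1\{X_t\text{ conducts}\}\,dt .$$

By (18), its conditional mean at time $t$ is the integral accumulated so far plus $z_{X_t}(t)$. Hence $R_k(F)$, averaged over the initial state, equals $N_k\sigma_k^2$. Theorem 1 gives (6) for the $\sigma_k^2$. The displayed bounds follow as in Corollary 1, because $\tilde\Lambda$ and $\Lambda-\tilde\Lambda$ are independent, with variances $\sum_{k\in B_1}\sigma_k^2$ and $\sum_{k\notin B_1}\sigma_k^2$.

On a limit cycle, $\mathbf Z$ solves the differential equation in (18) with periodic boundary conditions. Take $T=pT_0$ for an integer $p$. The importances of $F+\mathbf Z_{X_T}(T)$ are then $p$ times the integrals that define $\sigma_{\phi,k}^2$. The added term is bounded uniformly in $p$, so deleting it changes each $\sqrt{R_k}$ by $O(1)$. Apply (6) to $F$, divide by $p$, and let $p\to\infty$. ∎

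### 4.4 Sharpness

**Theorem 2.** *The following statements concern systems satisfying A1 and A2. In (a)–(c), the examples have independent subunits.*

*(a) The best constant in (6) is at least $\ell(n-\ell)/(n+1)$. Thus $K_{n,\ell}$ is optimal for $\ell=n-1$, and is always within a factor $1.14$ of optimal. The first $\ell$ layers can carry as little as $\frac{\ell}{\ell+1}\cdot\frac{n+1}{n}$ of the variance.*

*(b) The constant $n-\ell$ in (7) and the entropy share $\ell/n$ in Corollary 1 are optimal.*

*(c) A set of edges of a channel state graph carries a share of that channel's total importance $\sum_kR_k$ that is bounded away from zero, uniformly over rates satisfying A3, initial states and observables, if and only if it contains every terminal edge.*

*(d) Without A3, inequality (6) holds for no finite constant, even when $n=2$.*

*Proof.* For (a) and (b), take one family with $a_y=1$ and $b_y=0$, started at $y=n$. Let $Y_t$ be its state. Let $t_y$ be the time of the jump $y\to y-1$, so that $\tau=t_1$ is the opening time.

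(a) Let $F=e^{-\tau}$. The holding time in state $y$ is exponential with rate $y$. Hence $M_t=e^{-t}/(Y_t+1)$ up to time $\tau$, and $M$ jumps by $e^{-t_y}/(y(y+1))$ at time $t_y$. Also,

$$\mathbb Ee^{-2t_y}=\prod_{i=y}^n\frac i{i+2}=\frac{y(y+1)}{(n+1)(n+2)} .$$

Therefore

$$R_y^+=\frac1{y(y+1)(n+1)(n+2)},$$

and the closing edges have importance zero. Summing over $y$ gives the stated ratio and the stated share.

With $m=n-\ell$, the quotient of $K_{n,\ell}$ by this ratio is

$$\frac{1+(m-1)/(\ell+2)}{1+(m-1)(1-s_\ell)}\le\max\Big\{1,\frac1{(\ell+2)(1-s_\ell)}\Big\}.$$

The left side equals $1$ when $m=1$. By the identity in (15), the right side is $(2+\sqrt2)/3<1.14$ for $\ell=1$, and is less than $9/8$ for $\ell\ge2$.

(b) Let $A=\{\tau\le T\}$ and $F=\mathbf 1_A$. For $t<T$ we have $M_t=\pi_t^{Y_t}$, where $\pi_t=1-e^{-(T-t)}\le T$. Each firing divides $M$ by $\pi_t$, and

$$h(M,M/\pi_t)\ge(M/\pi_t)\big(\log(1/T)-1\big).$$

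On $A$, each opening edge fires exactly once before time $T$. So $\mathbb E\int_0^T\lambda_k\,(M_{t-}/\pi_t)\,dt=\mathbb P(A)$ for each opening edge $k$. It follows that $S_y^+\ge\mathbb P(A)(\log(1/T)-1)$ for every $y$.

By (5), these $n$ numbers sum to $-\mathbb P(A)\log\mathbb P(A)$, which is $\mathbb P(A)(n\log(1/T)+o(1))$ as $T\to0$. Each of them is therefore $\mathbb P(A)(\log(1/T)+O(1))$, and all $n$ layers have asymptotically equal shares.

(c) Sufficiency follows from (6) with $\ell=1$, summed over the families of the channel. For necessity, let $k$ be a terminal edge, and start a single channel at $i(k)$.

During $[0,1]$, set all rates to zero except one, which equals $1$. The exception is the subunit rate of the family of $k$, in the direction of $k$. After time $1$, stop that family, and let all other families open with $a_y=1$ and $b_y=0$.

Let $F_T$ indicate that the channel conducts at time $T$. As $T\to\infty$, $F_T$ converges in $L^2$ to the indicator that the family of $k$ is open at time $1$. This limit has positive variance, and its conditional mean jumps only when $k$ fires. By continuity, $R_k(F_T)/\operatorname{Var}F_T\to1$. A set that omits $k$ therefore has no positive guaranteed share.

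(d) Take $n=2$, $b_y=0$, $a_1=1$ and $a_2=\delta$. Start at $y=2$, and let $F$ be the opening time. Then $R_1^+=1$ and $R_{>1}=1/(4\delta^2)$. Let $\delta\to0$. ∎

Table 1 compares the guaranteed shares with the limits set by Theorem 2.

| Largest family size | Variance share, proved | Variance share, upper limit on any guarantee | Entropy share, optimal |
|---|---|---|---|
| $2$ | $3/4$ | $3/4$ | $1/2$ |
| $3$ (HH sodium) | $0.659$ | $2/3$ | $1/3$ |
| $4$ (HH potassium) | $0.613$ | $0.625$ | $1/4$ |
| unrestricted | $0.467$ | $1/2$ | $0$ |

*Table 1. Worst-case shares of the terminal edges under A1–A3.*

## 5 Discussion

For channels built from independent subunits, the terminal transitions keep a definite share of every observable variance. No stimulus, network or reduction in channel number can take that share away. Rare events are shielded less well. In the example of Theorem 2(b), all subunits must open unusually early, and each step contributes equally to the cost.

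Theorem 2(c) also shows where the usual rule of keeping only the edges incident to the conducting state has no general justification. For potassium, those edges are exactly the terminal ones. For sodium, they omit terminal edges. So does the set 17–20 used in [10]. The accuracy of these smaller sets must come from the particular rates and statistics considered.

### 5.1 Relation to Other Methods

Edge importance was defined for stationary linear models in [13]. It was extended to discrete populations in [12], to further linear models in [17], and to weakly perturbed limit cycles in [10]. Those works give formulas that are evaluated for a specified model. Theorem 1 gives inequalities that hold across models. It also identifies a structural condition, A3, that limits the reversal of importance found in [12].

A related universal statement is due to Komorowski, Miękisz and Stumpf [7]. For classes of reaction networks, they showed that degradation of the output accounts for a definite share of its stationary variance. Le Maître, Knio and Moraes [8] decomposed the variance of stochastic simulators by conditioning on the noise sources of individual reactions, as we do in §4.2.

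The decomposition (5) is not new. Its variance form underlies recent fluctuation–response relations for Markov and non-Markov jump processes [19, 23]. The inequalities derived there bound a response by a variance. Inequality (6) runs the other way: it bounds the whole variance by the contributions of a fixed subset of edges.

The storage-function method of Lemma 2 comes from the theory of dissipative systems [21]. The calculation uses two known ideas. One is the intertwining of a birth–death generator with the discrete gradient [5]. The other is the use of joint convexity in discrete entropy inequalities [3, 4]. In those works the gradients control relaxation to equilibrium. Here the rates depend on time and on feedback, and all interior gradients are controlled by the gradient on one boundary edge.

### 5.2 Limitations

Our finite-noise results concern the exact Markov model and the frozen-noise simulation of §4.2. They do not bound the error of the nonlinear shielded Langevin equation at finite noise. For that equation we treat only the linear noise approximation.

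The bounds are worst-case statements, and they do not make the hidden edges negligible. Theorem 2(a) shows that the hidden share can reach $3/8$ for a four-subunit channel. We have not determined the exact optimal constant in (6) when $n-\ell\ge2$.

Assumption A2 excludes gating currents and other mechanisms through which hidden transitions act directly on the cell. Assumption A3 excludes positively cooperative gating. Lemma 1 still applies to cooperative and other kinetic schemes, and reduces their analysis to a single clamped molecule. Finally, variability inherited from a random initial state or a random input is not attributed to any edge.

## Appendix A: Construction of the Weights

For $\ell\le y\le n-1$, write $m=n-y$. Given $\theta\ge0$, define

$$c_y=(y+2)\Big[\frac{m}{n+1}+\theta(y+1)\Big].$$

Then

$$c_y-1=(y+1)\Big[\frac{m-1}{n+1}+\theta(y+2)\Big]\ge0,$$

and the recursion in (14) follows. Given that recursion, the inequality in (14) is equivalent to

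$$c_y-1\ge\Big(1-\frac1m\Big)s_y\,c_y,\qquad s_y=\sqrt{\frac{y+1}{y+3}}. \tag{19}$$

Put $g_y=\sqrt{(y+1)(y+3)}$. Substituting the two formulas above, we find that (19) is equivalent to

$$\theta\ \ge\ \theta_y:=\frac{(m-1)\,\big(1-g_y/(y+2)\big)}{(n+1)\,\big(g_y-y-1+(y+1)/m\big)} .$$

As $y$ increases, the nonnegative factors $m-1$ and $1-g_y/(y+2)=1-\sqrt{1-(y+2)^{-2}}$ decrease. The positive terms $g_y-y-1=2s_y/(1+s_y)$ and $(y+1)/m$ increase. Hence $\theta_y$ is nonnegative and nonincreasing in $y$.

Choose $\theta=\theta_\ell$. Then (19) holds for all $\ell\le y\le n-1$, with equality at $y=\ell$. That equality gives

$$c_\ell=\Big[1-\Big(1-\frac1{n-\ell}\Big)s_\ell\Big]^{-1},$$

so $\ell c_\ell/(\ell+2)=K_{n,\ell}$, as required. For the four-subunit channel of Hodgkin and Huxley [6] with $\ell=1$, the weights are $(c_1,c_2,c_3)\approx(1.892,\,1.784,\,1.306)$, and $K_{4,1}=1/(3-\sqrt2)$.
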